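# A FIXED-PARAMETER APPROXIMATION SCHEME FOR THE k MOST VITAL ARCS IN QUICKEST AND BUDGETED FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $D$ be a directed network with capacities, nonnegative transit times, supplies and demands. We look for $k$ arcs whose deletion minimizes the amount that can be delivered by a deadline $T$. We give a randomized algorithm that deletes at most $k$ arcs so that the amount deliverable by time $(1-\varepsilon)T$ is at most $1+\varepsilon$ times this minimum. Its running time is $2^{(k/\varepsilon)^{O(1)}}$ times a polynomial in the input size. Dropping either relaxation makes the problem W[1]-hard. For one source and one sink, we obtain approximation schemes in the ordinary sense, with the same running time, for the $k$ most vital arcs of the quickest flow problem and of the maximum flow problem with a cost budget. For minimum cost flow, we reach the optimal damage when the flow value is increased by a factor $1/(1-\varepsilon)$.

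**Keywords:** Most Vital Arcs, Flow over Time, Quickest Flow, Parameterized Approximation.

**MSC:** 90B10, 68W25, 68Q27.

## 1. INTRODUCTION

Let $D=(N,A)$ be a directed network with $n$ nodes. Each arc $e$ has a *capacity* $u_e>0$ and a *transit time* $\ell_e\ge 0$. Node $i$ has a *demand* $d_i$ if $d_i>0$ and a *supply* $-d_i$ if $d_i<0$. All data are rational. A *journey* is a simple path $e_1,\dots,e_r$ from a supply node to a demand node, together with departure times $x_1,\dots,x_r\ge0$ such that $x_j+\ell_{e_j}\le x_{j+1}$. It arrives at time $x_r+\ell_{e_r}$. A *flow over time* with horizon $T$ is a measure $\mu$ on the journeys arriving by time $T$ such that

$$\mu\{\text{journeys that start or end at } i\}\le |d_i|,\qquad \forall\, i\in N, \tag{1}$$

$$\mu\{\text{journeys that enter } e \text{ during } [x,x']\}\le u_e(x'-x),\qquad \forall\, e\in A,\ x\le x'. \tag{2}$$

This is the path form of the usual continuous model with waiting at nodes. Let $M_D(T)$ be the supremum of the total mass of such a flow.

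We are also given an integer $k\ge1$ and a set of *deletable* arcs, which may be all of $A$. A set of at most $k$ deletable arcs is *admissible*. Put $\mathrm{OPT}(T)=\min_R M_{D-R}(T)$, where $R$ ranges over the admissible sets. Our main result (Theorem 10) is a randomized algorithm that finds an admissible $R'$ with

$$M_{D-R'}\big((1-\varepsilon)T\big)\le(1+\varepsilon)\,\mathrm{OPT}(T) \tag{3}$$

in time $2^{(k/\varepsilon)^{O(1)}}|I|^{O(1)}$, where $|I|$ is the input size. The number of deleted arcs is never relaxed. With one source and one sink, the two errors in (3) merge into one. This gives approximation schemes for maximizing the quickest flow time and for minimizing the flow that can be bought with a given budget (Theorem 12).

Our starting point is Ghiyasvand [11], who computes the largest decrease $\tau^*$ of a uniform capacity $U$ that keeps a network feasible. He contrasts this with two separate most vital arc problems, one for shortest paths [3] and one for maximum flows [2,16]. All three are questions about $M_D$. With zero transit times, $\tau^*=U(1-T^*)$, where $T^*$ is the least horizon at which all demands can be met. With two terminals and ample supply and demand, zero transit times give the maximum flow version, and asking whether $\mathrm{OPT}(T)=0$ gives the shortest path version. This paper treats the general case, in which capacities and lengths matter together.

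Both classical versions are hard when $k$ is part of the input. For maximum flows, see Wood [17] and Guo and Shrestha [13]. Chestnut and Zenklusen [7] relate the approximability of this version to Densest $k$-Subgraph and give a $2(n-1)$-approximation for undirected networks. The algorithm of Burch et al. [5] may exceed the deletion budget. The shortest path version is NP-hard to approximate within a factor below 2 [14] and is W[1]-hard with parameter $k$ [12]. Bazgan et al. [4] give a fixed-parameter $n/2^{O(\sqrt{\log n})}$-approximation for undirected graphs with unit lengths. For flows over time, formulations and solution procedures appear in [1]. We know of no earlier approximation scheme with parameter $k$ for networks that have both capacities and lengths.

Our algorithm guesses up to $k$ ordered lists of candidate arcs and selects one arc from each by a minimum cut. If that cut is too large, a random path of the corresponding maximum flow is recorded, and the recorded paths are used to guess new lists. Three earlier ideas are used:

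- The lists come from the flow-augmentation theorem of Kim, Kratsch, Pilipczuk and Wahlström [15].
- Rounding transit times and averaging over delays follow Fleischer and Skutella [8].
- Capacities are truncated at a uniform level, as in [2,5]. Here the truncation keeps a random path from using the unknown vital arcs at many different times.

Section 2 collects the tools. Section 3 introduces the lists and relates them to cuts. Section 4 gives the algorithm, Section 5 treats two-terminal networks, and Section 6 shows that the relaxations are needed.

As an application, consider a distributor whose lorries have limited space and whose goods must reach the retailers by a deadline. A route that is vital for volume may be too slow to matter, and a route that is vital for speed may carry almost nothing. Example 1 shows that both classical answers can then be arbitrarily poor.

## 2. PRELIMINARIES

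### 2.1. *One source and one sink*

For a static source–sink flow $x$ with $0\le x\le u$, write $|x|$ for its value and $\ell x=\sum_e\ell_ex_e$. Define

$$V_D(T)=\max_x\,\big(T|x|-\ell x\big). \tag{4}$$

The function $V_D$ is nondecreasing, and $V_D(\theta T)\le\theta V_D(T)$ for $0\le\theta\le1$.

**Theorem 1** (Ford and Fulkerson [10]; see [9] for continuous time). If there is one supply node and one demand node, each with $|d_i|=B$, then $M_D(T)=\min\{B,V_D(T)\}$.

### 2.2. *The truncated time-expanded network*

Fix $T>0$, a guess $w>0$ for $\mathrm{OPT}(T)$, and $\varepsilon<1$ with $1/\varepsilon$ an integer. Put

$$g=\frac{4(k+1)^2}{\varepsilon},\qquad H=\frac{2g}{\varepsilon},\qquad \Delta=\frac{T}{Hn},\qquad \lambda_e=\Big\lceil\frac{\ell_e}{\Delta}\Big\rceil,\qquad U=\frac{2w}{gn}. \tag{5}$$

The network $E$ has nodes $s$, $t$, and $(i,y)$ for $i\in N$ and $y=0,\dots,Hn-1$. It has three kinds of arcs.

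- For $e=(i,j)\in A$ and $0\le y\le Hn-1-\lambda_e$, the *trip* $(e,y)$ goes from $(i,y)$ to $(j,y+\lambda_e)$. Its capacity is $\min\{u_e\Delta,U\}$.
- *Waiting arcs* go from $(i,y)$ to $(i,y+1)$ and have infinite capacity.
- *Terminal arcs* go from $s$ to $(i,0)$ if $d_i<0$, and from $(i,Hn-1)$ to $t$ if $d_i>0$. Their capacity is $|d_i|$.

The *period* of the trip $(e,y)$ is $\lfloor y/n\rfloor\in\{0,\dots,H-1\}$. A trip on an arc of $R\subseteq A$ is an *$R$-trip*.

**Lemma 2.** After all $R$-trips are removed from $E$, the maximum $s$–$t$ flow value is at most $M_{D-R}(T)$.

**Proof.** Decompose a maximum flow into paths. Each path describes a timed walk in $D-R$, which becomes simple when closed subwalks are replaced by waiting. Spread the weight of the path uniformly over $\xi\in[0,1)$, letting each remaining trip $(e,y)$ depart at time $(y+\xi)\Delta$. Since $\ell_e\le\lambda_e\Delta$, we obtain journeys that arrive by time $T$. The capacities of the terminal arcs give (1), and those of the trips give (2). □

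### 2.3. *Flow-augmentation*

A set $Z$ of arcs of a digraph $G$ is a *star cut* if, in $G-Z$, the node $s$ reaches the tail of every arc of $Z$, but reaches neither $t$ nor the head of any arc of $Z$. We use the following part of [15, Theorem 3.1].

**Theorem 3** (Kim, Kratsch, Pilipczuk and Wahlström). There is a randomized polynomial time algorithm that, given $G,s,t$ and an integer $K$, adds arcs to $G$ and returns a family of $s$–$t$ paths in the enlarged graph. For each star cut $Z$ with $|Z|\le K$, the following hold together with probability $2^{-O(K^4\log K)}$.

a. The added arcs do not change the set of nodes reachable from $s$ when $Z$ is removed.

b. Each path contains exactly one arc of $Z$, and different paths contain different ones.

c. Every arc of $Z$ whose head reaches $t$ in $G-Z$ lies on one of the paths.

## 3. CHAINS OF CANDIDATE ARCS

### 3.1. *The test network*

A *chain* $(C,a,b)$ consists of a nonempty list $C=(c_1,\dots,c_r)$ of distinct deletable arcs and two periods $a<b$. The list need not form a path. For an arc $c=(i,j)$ of the chain, define the nodes

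$$\mathrm{arr}(c)=\big(j,\ \min\{(a+1)n+\lambda_c,\ Hn-1\}\big),\qquad \mathrm{dep}(c)=(i,\ bn).$$

A *pattern* is a family of at most $k$ chains, which may share arcs. Its *test network* is obtained from $E$ by doing the following for each chain.

1. Remove every trip on an arc of $C$ whose period lies in $[a,b]$.
2. Add new *gap nodes* $\gamma_1,\dots,\gamma_{r-1}$.
3. Add arcs of infinite capacity $\gamma_j\to\mathrm{arr}(c_j)$ and $\mathrm{dep}(c_{j+1})\to\gamma_j$ for $1\le j<r$, and $\gamma_j\to\gamma_{j-1}$ for $2\le j<r$.

Let $S$ be the source side of an $s$–$t$ cut of finite capacity in the test network. In each chain, the gap nodes in $S$ are $\gamma_1,\dots,\gamma_{p-1}$ for some $1\le p\le r$. We say that $S$ *selects* $c_p$. The infinite arcs give

$$\mathrm{arr}(c_j)\in S\ \text{ for } j<p,\qquad \mathrm{dep}(c_j)\notin S\ \text{ for } j>p. \tag{6}$$

The selected arcs form an admissible set $R(S)$.

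### 3.2. *A relationship between small cuts and vital arcs*

The test network closes all arcs of a chain during some periods. The next theorem shows that deleting only the selected arcs is almost as effective.

**Theorem 4.** For any pattern, if $S$ has capacity less than $(1+\varepsilon/2)w$ in the test network, then $M_{D-R(S)}((1-\varepsilon)T)\le(1+\varepsilon)w$.

**Proof.** Suppose not. Then $D-R(S)$ has a flow over time $\mu$ with horizon $(1-\varepsilon)T$ and mass exactly $(1+\varepsilon)w$.

*Step 1: from $\mu$ to a flow in $E$.* Take a journey $J$ with arcs $e_1,\dots,e_r$ and departure times $x_1,\dots,x_r$, and a delay $\sigma\in\{0,\dots,gn-1\}$. Let $P(J,\sigma)$ be the $s$–$t$ path of $E$ whose trips are

$$\big(e_j,\ \lceil x_j/\Delta\rceil+j-1+\sigma\big),\qquad j=1,\dots,r.$$

Consecutive trips can be joined by waiting, because $\lceil x_{j+1}/\Delta\rceil+1\ge\lceil x_j/\Delta\rceil+\lambda_{e_j}$. Since $r\le n-1$, the last trip ends by step $(1-\varepsilon)Hn+(g+1)n-1\le Hn-1$. So the path exists.

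For each $\sigma$, weight these paths by $\mu/((g+1)n)$. A given journey uses a given trip $(e,y)$ for at most one $\sigma$, and only if it enters $e$ during $[(y-(g+1)n)\Delta,\ y\Delta]$. By (2), the load of the trip is at most $u_e\Delta$. The load is also at most $(1+\varepsilon)w/((g+1)n)\le U$. By (1), the terminal arcs are not overloaded. Hence the weighted paths form a feasible flow in $E$.

*Step 2: discarding a few delays.* Let the chains be $(C_i,a_i,b_i)$. Call an arc *$i$-early* if it precedes the selected arc in $C_i$, and *$i$-late* if it follows it. Fix $J$. As $J$ avoids $R(S)$, each of its arcs in $C_i$ is $i$-early or $i$-late.

Let $f_i$ be the last $i$-early arc of $J$. An *origin* is either the start of $J$ or one of the arcs $f_i$. For each origin $o$, let $h_{o,i}$ be the first $i$-late arc of $J$ strictly after $o$. Any of these arcs that do not exist are ignored. None of them depends on $\sigma$.

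Call $\sigma$ *bad* for $J$ if, on $P(J,\sigma)$, some $f_i$ has period $a_i$ or some $h_{o,i}$ has period $b_i$. There are at most $k+k(k+1)$ such conditions, and each holds for at most $n$ delays. So the pairs $(J,\sigma)$ that are not bad have total weight at least

$$(1+\varepsilon)w\,\frac{g-k(k+2)}{g+1}\ \ge\ (1+\varepsilon)\Big(1-\frac\varepsilon4\Big)w\ \ge\ \Big(1+\frac\varepsilon2\Big)w. \tag{7}$$

*Step 3: every remaining path crosses the cut.* Suppose $\sigma$ is not bad for $J$. Among the arcs $f_i$ whose period exceeds $a_i$, let $o$ be the last on $J$. If there is none, let $o$ be the start of $J$. Among the arcs $h_{o,i}$ whose period is below $b_i$, let $h$ be the first on $J$. If there is none, let $h$ be the end of $J$.

Let $P'$ be the part of $P(J,\sigma)$ from the head of the trip on $o$ (or from $s$) to the tail of the trip on $h$ (or to $t$). No waiting arc leaves $S$. So, by (6), $P'$ starts in $S$ and ends outside $S$.

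We claim that no trip of $P'$ was removed. Consider a trip of $P'$ on an arc $c\in C_i$.

- Let $c$ be $i$-early. Then $f_i$ is $c$ or comes later, so it comes after $o$. By the choice of $o$, and since $\sigma$ is not bad, the period of $f_i$ is below $a_i$. Hence so is that of $c$.
- Let $c$ be $i$-late. Then $h_{o,i}$ is $c$ or comes earlier, so it comes before $h$. By the choice of $h$, and since $\sigma$ is not bad, the period of $h_{o,i}$ exceeds $b_i$. Hence so does that of $c$.

Thus $P'$ contains an arc of the test network that leaves $S$. By Step 1 and (7), the capacity of $S$ is at least $(1+\varepsilon/2)w$, a contradiction. □

### 3.3. *Sampling a chain*

Let $G$ be a spanning subgraph of $E$ that contains all waiting arcs. Let $F$ be a set of at most $K$ trips of $G$ that meets every $s$–$t$ path of $G$. Denote by $X$ the set of nodes reachable from $s$ in $G-F$, and by $Y$ the set of nodes that reach $t$ in $G-F$. These sets are disjoint. The set $X$ is closed under following waiting arcs forwards, and $Y$ is closed under following them backwards.

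The last step of the next proof, which reconciles two orders, resembles a step in the bundled cut algorithm of [15].

**Lemma 5.** There is a randomized polynomial time procedure $\mathrm{List}(G,K,a,b)$ that returns a list $C$ of distinct deletable arcs and has the following property for every $F$ as above. Let $a<b$, and let $e$ be a deletable arc. Suppose that $G$ contains a trip $z$ on $e$ in period $a$ with tail in $X$, and a trip $z'$ on $e$ in period $b$ with head in $Y$. Then, with probability $2^{-O(K^4\log K)}$,

$$e\in C,\qquad \mathrm{arr}(c)\in X\ \text{ for all } c \text{ before } e,\qquad \mathrm{dep}(c)\in Y\ \text{ for all } c \text{ after } e. \tag{8}$$

**Proof.** Apply Theorem 3 to $G$ and choose one of the returned paths, $P_1$, uniformly at random. Let $C_1$ list the deletable arcs that have a trip of period $a$ on $P_1$, ordered by their first such trip.

Independently, apply Theorem 3 to the reverse of $G$ with $s$ and $t$ exchanged. Choose a random path and reverse it to obtain $P_2$. Let $C_2$ list the deletable arcs that have a trip of period $b$ on $P_2$, ordered by their last such trip.

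Call an arc *common* if it is in both lists. Return, in the order of $C_1$, those common arcs $c$ for which no common arc both precedes $c$ in $C_1$ and follows $c$ in $C_2$. If either family of paths is empty, return the empty list.

Since $a<b$, waiting shows that both $z$ and $z'$ go from $X$ to $Y$. The arcs of $G$ that leave $X$ form a star cut contained in $F$. This cut contains $z$, and the head of $z$ reaches $t$ without using it. By Theorem 3, with probability $2^{-O(K^4\log K)}/K$, the path $P_1$ contains $z$ and all its nodes up to the tail of $z$ lie in $X$. Symmetrically, with the same probability bound, $P_2$ contains $z'$ and all its nodes from the head of $z'$ onwards lie in $Y$. Assume that both events occur.

Say that an arc has *type $X$* if it has a trip of period $a$ with both ends in $X$. Say that it has *type $Y$* if it has a trip of period $b$ with both ends in $Y$. No arc has both types, since waiting at its tail would lead from $X$ to $Y$. All arcs before $e$ in $C_1$ have type $X$, and all arcs after $e$ in $C_2$ have type $Y$. Therefore $e$ is returned.

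A returned arc $c$ before $e$ has type $X$, so $\mathrm{arr}(c)\in X$. A returned arc $c$ after $e$ must also follow $e$ in $C_2$, since otherwise $e$ would have excluded it. So it has type $Y$, and $\mathrm{dep}(c)\in Y$. □

## 4. THE APPROXIMATION SCHEME

Put

$$\rho=(kH+1)^2,\qquad K_0=32k/\varepsilon^2,\qquad K=\rho K_0 .$$

All three are polynomial in $k/\varepsilon$. Algorithm 1 handles one guess $w$.

```
Begin
  Let G consist of all nodes and all waiting arcs of E;
  Repeat ρ times
  Begin
    Choose q uniformly from {0,...,k};
    For i = 1,...,q, choose periods a_i < b_i uniformly
        and let C_i := List(G, K, a_i, b_i);
    Form the test network of the chains (C_i, a_i, b_i) with C_i nonempty;
    Compute a maximum flow, of value φ, and a minimum cut S;
    If φ < (1 + ε/2)w then return R(S);
    Decompose the flow into simple s-t paths, discarding cycles;
    Choose a path P with probability proportional to its weight;
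    Add to G the arcs of P that belong to E;
  End;
  Report failure;
End.
```

Algorithm 1. Testing a guess $w$.

By Theorem 4, every returned set $R'$ satisfies $M_{D-R'}((1-\varepsilon)T)\le(1+\varepsilon)w$. It remains to bound the probability that a set is returned when $\mathrm{OPT}(T)\le w$.

For Lemmas 6–9, fix an admissible $R$ with $M_{D-R}(T)\le w$. By Lemma 2, there is a set $Z$ of arcs of $E$, of total capacity at most $w$, that meets every $s$–$t$ path having no $R$-trip. It contains no waiting arc. Call $G$ *clean* if it contains no arc of $Z$. In a clean $G$, every $s$–$t$ path uses an $R$-trip.

We measure progress by two numbers for each $e\in R$. The algorithm does not know them.

- Let $\alpha(e)$ be the smallest period of a trip of $G$ on $e$ whose tail is reachable from $s$ in $G$ without $R$-trips. If there is no such trip, let $\alpha(e)=H$.
- Let $F^+$ consist of the trips of $G$ on arcs $e'\in R$ with period at least $\alpha(e')$. Let $\beta(e)$ be the largest period of a trip of $F^+$ on $e$ whose head reaches $t$ in $G-F^+$. If there is no such trip, let $\beta(e)=\alpha(e)$.

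A trip of $E$ is *critical* if it lies on an arc $e\in R$ and its period is in $[\alpha(e),\beta(e)]$. Let $F$ be the set of critical trips in $G$.

**Lemma 6.** If $G$ is clean, then $F$ meets every $s$–$t$ path of $G$.

**Proof.** The path has an $R$-trip, and its first $R$-trip lies in $F^+$. Its last trip from $F^+$ then lies in $F$. □

Define $X$ and $Y$ from $F$ as in Section 3.3. A pattern *fits* if it consists of exactly one chain $(C,\alpha(e),\beta(e))$ satisfying (8) for each $e\in R$ with $\alpha(e)<\beta(e)$.

**Lemma 7.** If $G$ is clean and has at most $K$ $R$-trips, then the pattern chosen in an iteration fits with probability $2^{-(k/\varepsilon)^{O(1)}}$.

**Proof.** The number $q$ and all the periods are guessed correctly with probability at least $(k+1)^{-1}H^{-2k}$. Suppose $\alpha(e)<\beta(e)$. Since $F$ consists of $R$-trips, the trip defining $\alpha(e)$ has its tail in $X$. Since $F\subseteq F^+$, the trip defining $\beta(e)$ has its head in $Y$. Hence Lemma 5 applies to each of the at most $k$ independent calls. □

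Call a path of the test network *good* if it avoids $Z$, has at most $K_0$ $R$-trips, and uses no trip of period $\alpha(e)$ on any $e\in R$.

**Lemma 8.** If $\varphi\ge(1+\varepsilon/2)w$, then the chosen path is good with probability at least $\varepsilon/6$.

**Proof.** The paths that meet $Z$ have total weight at most $w$.

All $R$-trips together have capacity at most $kHnU=4kw/\varepsilon$. So the paths with more than $K_0$ of them have weight at most $4kw/(\varepsilon K_0)=\varepsilon w/8$.

The trips excluded by the third condition have total capacity at most $knU=2kw/g\le\varepsilon w/8$.

The probability of a good path is therefore at least $1-(1+\varepsilon/4)/(1+\varepsilon/2)\ge\varepsilon/6$. □

**Lemma 9.** Suppose that $G$ is clean, the pattern fits, and a good path $P$ is chosen. Then the enlarged graph $G'$ is clean. Moreover, either $\sum_{e\in R}\alpha(e)$ decreases, or it is unchanged and $\sum_{e\in R}\beta(e)$ increases.

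**Proof.** The graph $G'$ is clean because $P$ avoids $Z$. Adding arcs cannot increase any $\alpha(e)$. If $\alpha$ is unchanged, then adding arcs cannot decrease any $\beta(e)$. So it suffices to show that $\alpha$ and $\beta$ cannot both stay the same. Suppose they do. Then $G$ and $G'$ define the same critical trips of $E$.

The path $P$ has no critical trip. Indeed, if $\alpha(e)<\beta(e)$, the critical trips on $e$ were removed from the test network. If $\alpha(e)=\beta(e)$, then $P$ avoids them because it is good.

In the chain belonging to $e$, write $e=c_p$. Call $\gamma_j$ *left* if $j<p$ and *right* otherwise. Also call $s$ left and $t$ right. Some subpath of $P$ goes from a left node to a right node and has no gap node in its interior. It is not an arc $\gamma_j\to\gamma_{j-1}$, because such an arc leads from a left node only to a left node.

Remove from this subpath any end that is a gap node. What remains is a path of $E$. It starts at $s$ or at a node $\mathrm{arr}(c_j)$ with $j<p$ in some chain. It ends at $t$ or at a node $\mathrm{dep}(c_{j+1})$ with $j\ge p$ in some chain. By (8), it goes from $X$ to $Y$.

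This path lies in $G'$. Extending it at both ends inside $G-F$, we find that $s$ reaches $t$ in $G'$ without critical trips. This contradicts Lemma 6 for $G'$. □

**Theorem 10.** Let $D$ be a directed network with rational data and nonnegative transit times. Given $T>0$, $k\ge1$ and $0<\varepsilon<1$, a randomized algorithm finds, with probability at least $2/3$, an admissible $R'$ such that

$$M_{D-R'}((1-\varepsilon)T)\le(1+\varepsilon)\,\mathrm{OPT}(T).$$

It runs in time $2^{(k/\varepsilon)^{O(1)}}|I|^{O(1)}$.

**Proof.** Replace $\varepsilon$ by $1/\lceil3/\varepsilon\rceil$. It is then enough to obtain the factor $(1+\varepsilon)^2$.

First let $w\ge\mathrm{OPT}(T)$. Call an iteration of Algorithm 1 *lucky* if its pattern fits and it either returns a set or chooses a good path. As long as all iterations are lucky, $G$ is clean and has at most $\rho K_0=K$ $R$-trips. By Lemmas 7 and 8, the next iteration is then lucky with conditional probability $2^{-(k/\varepsilon)^{O(1)}}$. Since $\rho=(k/\varepsilon)^{O(1)}$, all executed iterations are lucky with probability $2^{-(k/\varepsilon)^{O(1)}}$.

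In that event a set is returned. Otherwise, by Lemma 9, the pair $(\sum\alpha,\sum\beta)$ would take $\rho+1$ different values in $\{0,\dots,kH\}^2$, a set of size $\rho$. Hence $2^{(k/\varepsilon)^{O(1)}}$ independent runs return a set with probability at least $2/3$. Each run takes time polynomial in $|I|$ and $k/\varepsilon$.

It remains to choose $w$. Let $\kappa$ be the product of the denominators of $(1-\varepsilon)T$ and of the transit times. Let $\omega$ be the smallest of the numbers $u_e/\kappa$ and the nonzero $|d_i|$. If $M_{D-R'}((1-\varepsilon)T)>0$, then by (2) some supply–demand path of $D-R'$ is strictly shorter than $(1-\varepsilon)T$. It is then shorter by at least $1/\kappa$, so it alone can carry $\omega$ units. Thus every positive value of $M_{D-R'}((1-\varepsilon)T)$ is at least $\omega$.

Try $w=(\omega/3)(1+\varepsilon)^j$ for $j=0,1,\dots$, up to the first value exceeding the total supply. There are $|I|^{O(1)}/\varepsilon^{O(1)}$ guesses. Output a set returned for the smallest successful guess. With probability at least $2/3$, that guess is at most $\max\{\omega/3,(1+\varepsilon)\mathrm{OPT}(T)\}$.

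If the guess is $\omega/3$, Theorem 4 shows that the amount deliverable by time $(1-\varepsilon)T$ is below $\omega$, and hence zero. Otherwise Theorem 4 bounds it by $(1+\varepsilon)^2\mathrm{OPT}(T)$. □

## 5. QUICKEST, BUDGETED AND MINIMUM COST FLOWS

In this section $D$ has one source and one sink, and $\ell_e$ may be read as a transit time or as a cost per unit of flow. For $B>0$, define the *quickest flow time*, the *budgeted maximum flow* and the *minimum cost* by

$$Q_D(B)=\min\{T: V_D(T)\ge B\},$$

$$\Phi_D(B)=\max\{|x|:\ell x\le B\},\qquad \Gamma_D(B)=\min\{\ell x:|x|\ge B\}.$$

Here $x$ ranges over the feasible static flows, and the minimum of an empty set is $\infty$. By linear programming duality,

$$\Phi_D(B)=\inf_{T>0}\frac{V_D(T)+B}{T},\qquad \Gamma_D(B)=\sup_{T>0}\,\big(TB-V_D(T)\big). \tag{9}$$

One family of deletion sets serves all three problems and all values of $B$.

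**Lemma 11.** Within the time bound of Theorem 10, one can compute a family $\mathcal L$ of admissible sets that, with probability at least $2/3$, has the following property. For every admissible $R$ and every $T>0$, some $R'\in\mathcal L$ satisfies

$$V_{D-R'}((1-\varepsilon)T)\le V_{D-R}(T). \tag{10}$$

**Proof.** Let $\eta=\varepsilon/3$. For a given $T$, set the supply and the demand to $T\sum_eu_e$. By Theorem 1, $M$ and $V$ then agree for horizons up to $T$. When Theorem 10 succeeds with accuracy $\eta/2$, its output $R'$ satisfies, for every admissible $R$,

$$V_{D-R'}((1-\eta)T)\le(1-\eta/2)\,V_{D-R'}((1-\eta/2)T)\le V_{D-R}(T). \tag{11}$$

Let $L=\sum_e\ell_e$. Let $T_0$ be the smallest positive $\ell_e$, or $1$ if there is none. Put $T_j=T_0(1-\eta)^{-j}$ for $j=0,\dots,r$, where $r$ is the first index with $T_r\ge L/\eta$. Run Theorem 10 $O(\log(r+2))$ times for each $T_j$, and put all outputs in $\mathcal L$. With probability at least $2/3$, for every $j$ some $R_j\in\mathcal L$ satisfies (11) at $T_j$.

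If $T_j\le T\le T_{j+1}$, then $R_j$ satisfies (10), because $(1-\varepsilon)T\le(1-\eta)T_j$.

If $T<T_0$, then $R_0$ satisfies (10). Indeed, on $[0,T_0]$ only paths of length zero contribute to (4), so $V$ is linear there in every subnetwork.

Finally let $T>T_r$. Let $\nu$ and $\nu'$ be the maximum static flow values in $D-R$ and $D-R_r$. An acyclic maximum flow shows that $(T'-L)\nu\le V_{D-R}(T')\le T'\nu$ for all $T'$, and likewise for $\nu'$. So (11) at $T_r$ gives $(1-2\eta)\nu'\le\nu$. Therefore

$$V_{D-R_r}((1-3\eta)T)\le(1-3\eta)T\nu'\le(1-\eta)T\nu\le V_{D-R}(T).\qquad\square$$

**Theorem 12.** Let $D$ be a directed network with one source, one sink, rational data and $\ell\ge0$. Given $B>0$, $k\ge1$ and $0<\varepsilon<1$, a randomized algorithm running in time $2^{(k/\varepsilon)^{O(1)}}|I|^{O(1)}$ finds, with probability at least $2/3$, admissible sets $R_a,R_b,R_c$ such that for every admissible $R$:

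a. $Q_{D-R_a}(B)\ge(1-\varepsilon)\,Q_{D-R}(B)$.

b. $\Phi_{D-R_b}(B)\le\Phi_{D-R}(B)/(1-\varepsilon)$.

c. $\Gamma_{D-R_c}\big(B/(1-\varepsilon)\big)\ge\Gamma_{D-R}(B)$.

**Proof.** In each case, output the best member of $\mathcal L$. The objectives can be evaluated by linear programming, using $1/Q_D(B)=\max_x|x|/(B+\ell x)$ for the first.

a. Suppose $T=Q_{D-R}(B)$ is finite. Then (10) gives $V_{D-R'}((1-\varepsilon)T)\le B$. Since $V(\theta T')\le\theta V(T')$, less than $B$ can be delivered by any earlier time. If $Q_{D-R}(B)=\infty$, then $V_{D-R}$ is identically zero. Applying (10) with $(1-\varepsilon)T>L$ gives an $R'$ that separates the source from the sink.

b. For each $T$, the set $R'$ in (10) satisfies $\Phi_{D-R'}(B)\le(V_{D-R}(T)+B)/((1-\varepsilon)T)$, by (9). Take the infimum over $T$.

c. For each $T$, the set $R'$ in (10) satisfies

$$\Gamma_{D-R'}\big(B/(1-\varepsilon)\big)\ge TB-V_{D-R'}((1-\varepsilon)T)\ge TB-V_{D-R}(T).$$

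Take the supremum over $T$. □

**Example 1.** Let $k=B=1$ and $W>2$. Join the source to the sink by three parallel arcs $e_1,e_2,e_3$ with capacities $1/W,\,1,\,2$ and transit times $0,\,1,\,W$. The most vital arc is $e_1$ for the shortest path and $e_3$ for the maximum flow. Deleting either leaves a quickest flow time of at most $2$. Deleting $e_2$ leaves $V(T)=T/W+2\max\{0,T-W\}$, so the quickest flow time becomes $W$. Both classical choices therefore lose a factor of at least $W/2$.

## 6. THE RELAXATIONS ARE NEEDED

The reductions below are standard in kind; compare [7,13,17].

**Theorem 13.** Each of the following tasks is W[1]-hard with parameter $k$.

a. Find an admissible $R'$ with $M_{D-R'}(T)=0$, if one exists.

b. For a fixed rational $\theta\in(0,1]$, find an admissible $R'$ with $M_{D-R'}(\theta T)\le\mathrm{OPT}(T)$. This is hard even with uniform capacities and zero transit times.

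c. Find an admissible $R'$ with $\Gamma_{D-R'}(B)>0$, if one exists.

Moreover, under the randomized Exponential Time Hypothesis, (3) cannot be achieved in time $f(k)(|I|/\varepsilon)^{o(k)}$ for any computable $f$.

**Proof.**

a. It is W[1]-hard to decide whether deleting $k$ edges of an undirected graph with unit lengths can make the distance between two given nodes at least $T$ [12]. Replace each edge $ij$ by a deletable arc $(p,q)$ of transit time $1$ between two new nodes, together with undeletable arcs $(i,p),(j,p),(q,i),(q,j)$ of transit time $0$. Use unit capacities, a unit supply and a unit demand. Then $M_{D-R'}(T)=0$ exactly when the distance in $D-R'$ is at least $T$.

b. Take an instance of $k$-Clique with $m\ge\binom k2$ edges. Create a node of supply $1$ for each edge, a node for each vertex, and a sink of demand $m$. Join each edge node to its two vertex nodes by undeletable arcs. Join each vertex node to the sink by a deletable arc. Let $T=1$, let all transit times be $0$, and let all capacities be $m/\theta$.

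For every horizon in $[\theta,1]$, the deliverable amount is $m$ minus the number of edges spanned by the vertices whose arcs are deleted. It can be reduced to $m-\binom k2$ exactly when there is a $k$-clique.

c. In the network of (b), replace the supplies by undeletable arcs of capacity $1$ and cost $0$ from a new source. Add an undeletable arc of capacity $1$ and cost $1$ from the source to the sink. For $B=m-\binom k2+1$, the minimum cost can be made positive exactly when there is a $k$-clique.

Finally, take $\theta=1/2$ and $\varepsilon=1/(m+1)$ in (b). The amounts are integers not exceeding $m$, so a set satisfying (3) is optimal. The stated running time would solve $k$-Clique in time $f(k)|I|^{o(k)}$, contradicting the lower bound of [6]. □

Parts (a) and (b) show that neither factor in (3) can be dropped in general. Part (c) shows that, without the increase of $B$ in Theorem 12(c), achieving any finite ratio is W[1]-hard. We do not know whether the algorithm can be derandomized, or whether its running time can be reduced to $(k/\varepsilon)^{O(k)}|I|^{O(1)}$.

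## REFERENCES

[1] Afshari Rad, M., and Kakhki, H.T., "Maximum dynamic network flow interdiction problem: New formulation and solution procedures", *Computers & Industrial Engineering*, 65 (2013) 531-536.

[2] Aneja, Y.P., Chandrasekaran, R., and Nair, K.P.K., "Maximizing residual flow under an arc destruction", *Networks*, 38 (2001) 194-198.

[3] Ball, M.O., Golden, B.L., and Vohra, R.V., "Finding the most vital arcs in a network", *Operations Research Letters*, 8 (1989) 73-76.

[4] Bazgan, C., Fluschnik, T., Nichterlein, A., Niedermeier, R., and Stahlberg, M., "A more fine-grained complexity analysis of finding the most vital edges for undirected shortest paths", *Networks*, 73 (2019) 23-37.

[5] Burch, C., Carr, R., Krumke, S., Marathe, M., Phillips, C., and Sundberg, E., "A decomposition-based pseudoapproximation algorithm for network flow inhibition", in *Network Interdiction and Stochastic Integer Programming*, Kluwer, 2003, 51-68.

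[6] Chen, J., Huang, X., Kanj, I.A., and Xia, G., "Strong computational lower bounds via parameterized complexity", *Journal of Computer and System Sciences*, 72 (2006) 1346-1367.

[7] Chestnut, S.R., and Zenklusen, R., "Hardness and approximation for network flow interdiction", *Networks*, 69 (2017) 378-387.

[8] Fleischer, L., and Skutella, M., "Quickest flows over time", *SIAM Journal on Computing*, 36 (2007) 1600-1630.

[9] Fleischer, L., and Tardos, É., "Efficient continuous-time dynamic network flow algorithms", *Operations Research Letters*, 23 (1998) 71-80.

[10] Ford, L.R., and Fulkerson, D.R., "Constructing maximal dynamic flows from static flows", *Operations Research*, 6 (1958) 419-433.

[11] Ghiyasvand, M., "Weakly and strongly polynomial algorithms for computing the maximum decrease in uniform arc capacities", *Yugoslav Journal of Operations Research*, 26 (2016) 159-171.

[12] Golovach, P.A., and Thilikos, D.M., "Paths of bounded length and their cuts: Parameterized complexity and algorithms", *Discrete Optimization*, 8 (2011) 72-86.

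[13] Guo, J., and Shrestha, Y.R., "Parameterized complexity of edge interdiction problems", arXiv:1401.2532, 2014.

[14] Khachiyan, L., Boros, E., Borys, K., Elbassioni, K., Gurvich, V., Rudolf, G., and Zhao, J., "On short paths interdiction problems: Total and node-wise limited interdiction", *Theory of Computing Systems*, 43 (2008) 204-233.

[15] Kim, E.J., Kratsch, S., Pilipczuk, M., and Wahlström, M., "Flow-augmentation I: Directed graphs", arXiv:2111.03450; conference version in *STOC* (2022).

[16] Ratliff, H.D., Sicilia, G.T., and Lubore, S.H., "Finding the n most vital links in flow networks", *Management Science*, 21 (1975) 531-539.

[17] Wood, R.K., "Deterministic network interdiction", *Mathematical and Computer Modelling*, 17 (1993) 1-18.
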